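\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\bm{y}}
\newcommand{\bg}{\bm{g}}
\newcommand{\be}{\bm{e}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bA}{\bm{A}}

\title{\bf FedNew as a Descent Method: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
FedNew is a Newton-type method for federated learning that spends a single step of the alternating direction method of multipliers (ADMM) on each Newton system. Elgabli et al.\ state that its primal and dual variables asymptotically track the exact solutions of these systems. Their proof follows the moving solutions through several pages of estimates. We give an elementary proof that never estimates how the solutions move. The training loss plus two squares decreases at every iteration. Hence the computed directions and the exact directions both tend to zero, and tracking follows. We obtain the original theorem as stated. For a loss that is bounded below, the same argument dispenses with the theorem's restrictive Lipschitz hypothesis on the Newton systems, allows stale Hessians, and shows that the gradient of the loss tends to zero.
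\end{abstract}

\section{Introduction}

In {\em federated learning} (FL), $n$ clients and a parameter server (PS) cooperate to solve
\begin{align}\label{problem}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{align}
where the loss $f_i$ is known only to client $i$. Newton's method for \eqref{problem} would have every client upload a $d\times d$ matrix in every round. The FedNew algorithm of Elgabli, Ben Issaid, Bedi, Rajawat, Bennis and Aggarwal \cite{FedNew} uploads one vector instead. It writes the damped Newton direction as the solution of a consensus problem, takes one ADMM step on that problem, and moves the model at once. The main theorem of \cite{FedNew} says that the error of this one-step approximation vanishes asymptotically. Our aim is a short proof of that theorem. We first review the two kinds of argument that bear on it.

\subsection{Tracking Arguments}

The classical analysis of ADMM shows that a distance to the primal-dual solution decreases \cite{Boyd}. If the problem changes between steps, the error bound also involves the drift of the solution \cite{CaoLiu,Simonetto}. In FedNew the algorithm itself produces the drift. The proof in \cite{FedNew} uses a four-term Lyapunov function centered at the moving solution, and absorbs the drift by repeatedly splitting the damping parameter. Along the way \cite[Appendix B]{FedNew}, it assumes that the change in the computed direction is at most the current tracking error, which is not among the hypotheses of the theorem.

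We know of no other proof of this theorem. Decentralized \cite{DIN} and differentially private \cite{DPFedNew} variants of FedNew have since appeared; these are different algorithms, and we make no comparison with their analyses. A related coupling of ADMM with an outer gradient step is treated in \cite{Carnevale} by singular perturbation theory, for strongly convex $f$.

\subsection{Towards a Descent Argument}

For nonconvex ADMM, Hong, Luo and Razaviyayn \cite{HLR} measure progress by the augmented Lagrangian rather than by a distance, and they bound dual quantities by primal ones through the local optimality condition. Their strategy is the closest to ours. We combine it with two other familiar devices. One is the sum of the loss and a squared step, used as an energy for the heavy-ball method \cite{Polyak,ZK}. The other is the error of a local estimate of the global gradient, used in gradient tracking \cite{NEXT,DIGing}. These devices fit FedNew because a client's gradient minus its dual variable is such an estimate, and the error of that estimate is bounded by a multiple of the current local directions. This gives the following results.

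(1) One descent inequality proves tracking, together with $\nabla f(x^k)\to0$, for smooth losses with $f$ bounded below (Theorem \ref{thm:descent}). Nothing is assumed about the iterates, and the condition on the parameters does not involve $n$.

(2) The theorem of \cite{FedNew} follows in a few lines (Theorem \ref{thm:original}). The proof is self-contained and uses no convergence result for ADMM.

(3) The Lipschitz hypothesis of \cite{FedNew} turns out to force the local gradients to be constant along the iterates. We therefore also prove the theorem without it, for convex losses with Lipschitz gradients and with $f$ bounded below.

\section{The FedNew Framework}

Fix a damping parameter $\alpha>0$ and a penalty parameter $\rho>0$. Put $g_i^k=\nabla f_i(x^k)$ and $A_i^k=H_i^k+\alpha I$, where $H_i^k$ is the curvature matrix used by client $i$ at iteration $k$. The basic method takes $H_i^k=\nabla^2f_i(x^k)$, and its cheaper versions reuse an earlier Hessian.

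\subsection{Inner Level: The ADMM Step}

The inner problem at iteration $k$ is to minimize $\sum_i\big(\frac12y_i^TA_i^ky_i-y_i^Tg_i^k\big)$ subject to $y_i=y$ for all $i$. Its solution, the damped Newton direction, and its multipliers are
\begin{align}\label{targets}
y^{\star k}=\Big(\frac1n\sum_{i=1}^nA_i^k\Big)^{-1}\nabla f(x^k),
\qquad
\lambda_i^{\star k}=g_i^k-A_i^ky^{\star k}.
\end{align}
In particular $\sum_i\lambda_i^{\star k}=0$. Starting from any $x^0$, $y^{-1}$ and $\lambda_i^{-1}$ with $\sum_i\lambda_i^{-1}=0$, FedNew computes, for $k\ge0$,
\begin{align}
y_i^k&=(A_i^k+\rho I)^{-1}\big(g_i^k-\lambda_i^{k-1}+\rho y^{k-1}\big),\label{local}\\
y^k&=\frac1n\sum_{i=1}^ny_i^k,\label{average}\\
\lambda_i^k&=\lambda_i^{k-1}+\rho\,(y_i^k-y^k).\label{dual}
\end{align}
Thus $\sum_i\lambda_i^k=0$ for all $k$, as in \cite{FedNew}.

\subsection{Outer Level: The Model Update}

The PS completes the iteration by setting
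\begin{align}\label{outer}
x^{k+1}=x^k-y^k.
\end{align}
The tracking property to be proved is that, for every $i$,
\begin{align}\label{tracking}
\lambda_i^k-\lambda_i^{\star k}\to0,\qquad y_i^k-y^{\star k}\to0,\qquad y^k-y^{\star k}\to0\qquad(k\to\infty).
\end{align}

\section{Convergence Analysis}

Suppose that, for some constants $L,M\ge0$,
\begin{align}\label{standing}
\text{each $\nabla f_i$ is $L$-Lipschitz, and each $H_i^k$ is symmetric with $0\preceq H_i^k\preceq MI$.}
\end{align}
The matrices $H_i^k$ need not be Hessians. If they are current or earlier Hessians of convex losses, we may take $M=L$. Set
\[
c:=\frac{L(\alpha+M)}{\rho},\qquad \delta:=\alpha-\frac L2-c .
\]

Bold letters denote $n$-tuples, such as $\by^k=(y_i^k)_i$ and $\bA^k\by^k=(A_i^ky_i^k)_i$, with the inner product $\langle\bm u,\bm v\rangle=\frac1n\sum_iu_i^Tv_i$. We identify $v\in\R^d$ with the constant tuple $(v,\dots,v)$, which has the same norm. Then $\langle v,\by^k\rangle=\langle v,y^k\rangle$ and $\|y^k\|\le\|\by^k\|$. Define
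\[
\be^k:=\bg^k-\bl^k-\nabla f(x^k).
\]
The entries of $\be^k$ sum to zero, so {\em $\be^k$ is orthogonal to every constant tuple}. Substituting \eqref{dual} into \eqref{local} gives the usual ADMM optimality relation, which is also the starting point of \cite{FedNew}:
\begin{align}\label{key}
\bA^k\by^k+\rho\,(y^k-y^{k-1})=\bg^k-\bl^k=\nabla f(x^k)+\be^k .
\end{align}
Our two lemmas come from pairing \eqref{key} with $\be^k$ and with $\by^k$, respectively. The two computations are in Appendices \ref{app1} and \ref{app2}.

\begin{lemma}\label{lem1}
Under \eqref{standing}, for every $k\ge1$,
\[
\langle\be^k,\by^k\rangle\le\frac1{2\rho}\big(\|\be^{k-1}\|^2-\|\be^k\|^2\big)+\frac c2\big(\|\by^k\|^2+\|y^{k-1}\|^2\big).
\]
\end{lemma}

This bound leads to the Lyapunov function
\begin{align}\label{lyapunov}
V^k:=f(x^{k+1})+\frac{\rho+c}{2}\|y^k\|^2+\frac1{2\rho}\|\be^k\|^2,
\end{align}
in which the moving solutions \eqref{targets} do not appear.

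\begin{lemma}\label{lem2}
Under \eqref{standing}, $V^k\le V^{k-1}-\delta\|\by^k\|^2$ for every $k\ge1$.
\end{lemma}

\begin{theorem}\label{thm:descent}
Assume \eqref{standing}, that $f$ is bounded below, and that $\delta>0$. Then \eqref{tracking} holds and $\nabla f(x^k)\to0$.
\end{theorem}

\begin{proof}
Since $V^k\ge\inf f$, Lemma \ref{lem2} gives $\sum_k\|\by^k\|^2<\infty$. Hence $y_i^k\to0$ and $y^k\to0$. By \eqref{key}, $g_i^k-\lambda_i^k\to0$, and averaging over $i$ gives $\nabla f(x^k)\to0$. Now \eqref{targets} yields
\[
\|y^{\star k}\|\le\frac{\|\nabla f(x^k)\|}{\alpha}\to0,
\qquad
\lambda_i^k-\lambda_i^{\star k}=A_i^ky^{\star k}-(g_i^k-\lambda_i^k)\to0 .\qedhere
\]
\end{proof}

We turn to the statement in \cite{FedNew}. Its parameters satisfy, for some $\beta_1\ge L_q^2/\rho$ and $\beta_2>0$,
\begin{align}\label{params}
\rho\ge2L_q,\qquad \beta_1+\beta_2\le\alpha-2.5\rho-\frac{8L_q^2n}{\rho}.
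\end{align}
The constant $L_q$ comes from a hypothesis on the gradients of the local quadratic models, $\nabla Q_i(x,y)=(\nabla^2f_i(x)+\alpha I)y-\nabla f_i(x)$. It reads
\begin{align}\label{Lq}
\|\nabla Q_i(x,y)-\nabla Q_i(x',y')\|^2\le L_q\|y-y'\|^2
\qquad(x,x'\in X,\ \ y,y'\in\R^d).
\end{align}
The set $X$ is not specified in \cite{FedNew}, where the hypothesis is applied at the iterates. We allow any set that contains them.

\begin{theorem}\label{thm:original}
Let each $f_i$ be convex and twice differentiable with $L$-Lipschitz gradient, let $H_i^k=\nabla^2f_i(x^k)$, and assume \eqref{params}. Then \eqref{tracking} holds in each of the following cases:
\begin{itemize}
\item[(a)] hypothesis \eqref{Lq} holds (this is Theorem 1 of \cite{FedNew});
\item[(b)] $L_q\ge L$ and $f$ is bounded below.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $0\preceq H_i^k\preceq MI$ with $M=L$.

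(a) Taking $y=y'$ in \eqref{Lq} shows that the affine map $y\mapsto A_i^ky-g_i^k$ does not depend on $k$. Hence neither do $y^\star:=y^{\star k}$ and $\lambda_i^\star:=\lambda_i^{\star k}$. The variables $y_i^k-y^\star$, $y^k-y^\star$, $\lambda_i^k$ satisfy \eqref{local}--\eqref{dual} with $g_i^k$ replaced by $g_i^k-A_i^ky^\star=\lambda_i^\star$. They are therefore the inner iterates of FedNew, with the same matrices, for the linear losses $x\mapsto\langle\lambda_i^\star,x\rangle$. These losses sum to zero and their gradients are $0$-Lipschitz, so Theorem \ref{thm:descent} applies to them with $\delta=\alpha$. Their solutions \eqref{targets} are $0$ and $\lambda_i^\star$, so its conclusion is \eqref{tracking} for the original variables.

(b) By \eqref{params}, $\rho\ge2L$ and $\alpha>2L$. Hence $c\le(\alpha+L)/2$ and $\delta\ge\alpha/2-L>0$, and Theorem \ref{thm:descent} applies.
\end{proof}

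This completes the proof of the theorem of \cite{FedNew}. The Lipschitz continuity of the Hessians assumed there was not needed. Both cases hold, with the same proof, for the version that uses $\nabla^2f_i(x^0)$ throughout. We close the section with two remarks.

\paragraph{Why case (b) is included.}
The proof of (a) shows that \eqref{Lq} freezes the inner problem, so that case could also be deduced from classical ADMM theory. Moreover, Appendix B of \cite{FedNew} uses \eqref{Lq} with $L_q^2$ in place of $L_q$. Our proof covers that form too, but then $x=x'$ gives $\alpha\le L_q$, which contradicts \eqref{params}. Case (b) has neither defect. Its lower bound on $f$ holds whenever a minimizer $x^\star$ exists, as the analysis in \cite{FedNew} presupposes, and its proof uses only $\rho\ge2L$ and $\alpha>2L$. If $f$ is also $\mu$-strongly convex, then $\|x^k-x^\star\|\le\|\nabla f(x^k)\|/\mu\to0$. For such losses and parameters, this gives the global convergence that \cite{FedNew} left to future work.

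\paragraph{Some condition relating the parameters to $L$ is necessary.}
Let $n=d=1$, $f(x)=L\sqrt{1+x^2}$ and $\alpha+2\rho=L/8$. At $x^k=(-1)^k\sqrt3$ we have $g_1^k=Lx^k/2$ and $H_1^k=L/8$. So $y^k=2(-1)^k\sqrt3$ and $\lambda_1^k=0$ solve \eqref{local}--\eqref{outer}. Tracking fails, because $y^k=g_1^k/(A_1^k+2\rho)$ whereas $y^{\star k}=g_1^k/A_1^k$. With $L_q=10^{-5}$ and $(\rho,\alpha,L)=(2,10,112)L_q$, this example satisfies \eqref{params}, and it satisfies \eqref{Lq} whenever $x=x'$. Thus \eqref{Lq} cannot be repaired merely by restricting it to $x=x'$.

\section{Conclusion and Future Work}

The tracking theorem for FedNew follows from the decrease of the function \eqref{lyapunov}, with no estimate on the drift of the Newton direction. Like the original parameter condition, ours asks for substantial damping, and it gives no Newton-type rate. It remains to explain the fast convergence with small damping that is observed in the experiments of \cite{FedNew}, and to treat the quantized version of the method.

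\appendix
\section*{Appendices}

Both proofs use the inequality $\langle u,v-u\rangle\le\frac12(\|v\|^2-\|u\|^2)$, which restates $\|u-v\|^2\ge0$.

\section{Proof of Lemma \ref{lem1}}\label{app1}

Pair \eqref{key} with $\be^k$. The constant tuples drop out and leave $\|\be^k\|^2=\langle\be^k,\bA^k\by^k\rangle$, so
\[
\|\be^k\|\le(\alpha+M)\|\by^k\|.
\]
By \eqref{outer} and \eqref{standing}, $\|\bg^k-\bg^{k-1}\|\le L\|y^{k-1}\|$. Use \eqref{dual} and then the definition of $\be^k$, dropping constant tuples each time:
\begin{align*}
\rho\langle\be^k,\by^k\rangle
=\langle\be^k,\bl^k-\bl^{k-1}\rangle
&=\langle\be^k,\be^{k-1}-\be^k\rangle+\langle\be^k,\bg^k-\bg^{k-1}\rangle\\
&\le\tfrac12\big(\|\be^{k-1}\|^2-\|\be^k\|^2\big)+L(\alpha+M)\|\by^k\|\,\|y^{k-1}\|.
\end{align*}
Divide by $\rho$ and apply $ab\le\frac12(a^2+b^2)$ to the product of norms. \qed

\section{Proof of Lemma \ref{lem2}}\label{app2}

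Since $\nabla f$ is $L$-Lipschitz, \eqref{outer} gives $f(x^{k+1})\le f(x^k)-\langle\nabla f(x^k),y^k\rangle+\frac L2\|y^k\|^2$. Pair \eqref{key} with $\by^k$ and use $A_i^k\succeq\alpha I$:
\begin{align*}
\alpha\|\by^k\|^2
&\le\langle\nabla f(x^k),y^k\rangle+\rho\langle y^k,y^{k-1}-y^k\rangle+\langle\be^k,\by^k\rangle\\
&\le f(x^k)-f(x^{k+1})+\frac L2\|y^k\|^2+\frac\rho2\big(\|y^{k-1}\|^2-\|y^k\|^2\big)+\langle\be^k,\by^k\rangle\\
&\le V^{k-1}-V^k+\frac{L+c}{2}\|y^k\|^2+\frac c2\|\by^k\|^2 .
\end{align*}
The last line uses Lemma \ref{lem1} and \eqref{lyapunov}. As $\|y^k\|\le\|\by^k\|$, we obtain $\delta\|\by^k\|^2\le V^{k-1}-V^k$. \qed

\end{document}
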